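# Beyond Judge-Consistency: Refutability of Quantified Constraints by Three-Variable Consequences Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chen's proof system for the quantified constraint satisfaction problem (QCSP), a refutation of width $k$ yields a quantified-conjunctive sentence of width $k$ that follows from the input sentence and is false on the input structure. For ordinary constraint satisfaction, the existence of such a consequence is exactly what the polynomial-time $k$-consistency test detects. We ask whether any consistency test detects it for the QCSP. Working in one-sorted logic without equality, we show that the existence of a false consequence of width $k$ is decidable for $k\le 2$ and undecidable for each $k\ge3$. Undecidability persists when either the sentence or the structure is fixed, depending on $k$. For each $k\ge7$, it holds over a single two-element structure.

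## 1. Introduction

**Background.** Local consistency for the constraint satisfaction problem (CSP) has three well-known descriptions. View an instance as a prenex sentence $\phi$, built from atoms, $\wedge$ and $\exists$, together with a finite structure $\mathbf B$. Let $k$ be at least the arity of each relation. By work of Kolaitis and Vardi [13], Dalmau, Kolaitis and Vardi [10], and Atserias, Kolaitis and Vardi [2], the following are equivalent, and can be checked in polynomial time for fixed $k$:

- the instance has a refutation of width $k$;
- Spoiler wins the existential $k$-pebble game;
- $\phi$ entails a $k$-variable sentence, again built from atoms, $\wedge$ and $\exists$, that is false on $\mathbf B$.

The third description makes $k$-consistency canonical. It refers to no choice of rules, and it depends on $\phi$ only up to logical equivalence.

The QCSP also allows universal quantifiers in $\phi$. Following a pebble game of Chen and Dalmau [7], Chen [6] introduced *judgement proofs* for the QCSP, and called an instance *$k$-judge-consistent* if it has no refutation of width at most $k$. He gave a game-style characterization of this notion and a polynomial-time algorithm for it. His key lemma also provides one direction of the third description: a refutation of width $k$ gives a consequence of $\phi$ that has width at most $k$ and is false on $\mathbf B$. We call such a consequence a *$k$-witness*.

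The other direction fails for judgement proofs, for a simple reason (Example 3.3). This raises a question that, to our knowledge, has not been considered. *Can the proof system be strengthened so that width-$k$ refutations exist exactly when $k$-witnesses do, while keeping an algorithm for consistency?*

There are grounds to expect so. A witness can be evaluated in polynomial time for fixed $k$. Entailment between the sentences in question is decidable, by a theorem of Chen, Madelaine and Martin [8]. Bova and Mogavero [5] showed that it is in fact NP-complete, and that it agrees with entailment over finite structures.

**Contributions.** We answer the question in the negative, and locate the exact width at which algorithms cease to exist. Throughout, the logic is one-sorted and has no equality.

We begin by characterizing the absence of a $k$-witness through a pebble game played on an arbitrary, possibly infinite, model of $\phi$ (Theorem 3.6). From this we deduce that the existence of a $k$-witness is decidable for $k\le2$ (Theorem 4.1).

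Our first main result is that, for each $k\ge3$, the existence of a $k$-witness is $\Sigma^0_1$-complete (Theorem 4.2). This holds for a fixed $\forall^*\exists^*$ sentence, and also for a fixed structure, both depending on $k$. The relaxation is thus harder than the problem it relaxes: the QCSP is in PSPACE, and takes polynomial time when the sentence is fixed.

The theorem also rules out approximate repairs. No algorithm can separate the instances having a 3-witness from those having no $k$-witness. Hence any proof system that retains Chen's key lemma, and for which width-$k$ refutability is decidable, misses some 3-witness at every width $k$ (Corollary 4.5).

The structures in this first result have many more than $k$ elements, and its proof depends on that. Our second main result treats the propositional setting that motivated [6]. Over one two-element structure, the existence of a $k$-witness is $\Sigma^0_1$-complete for every $k\ge7$, already for $\exists^*\forall^*\exists^*$ sentences (Theorem 5.1). We leave open the widths $3\le k\le6$ over two elements.

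The closest earlier results are the following. Barceló, Romero and Zeume [3] studied overapproximations of conjunctive queries by queries of bounded generalized hypertree width. They showed that the best one can be evaluated in polynomial time, even when it is infinite. Theorem 4.2 says that the best width-$k$ overapproximation of one fixed quantified conjunctive query cannot be evaluated at all. Chen, Mogavero and Thompson [9] compute the least width of a sentence *equivalent* to a given self-join-free quantified conjunctive query; our concern is with consequences. Entailment [8] and width minimization [4] are known to be undecidable for positive logic, which includes disjunction. The sentences considered here have no disjunction.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify a map with its graph.

**First-order logic.** Signatures are finite and relational, with positive arities, and universes are non-empty. Our lower bounds, being one-sorted, apply also to the multi-sorted setting of [6].

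A *qc-formula* is built from relational atoms using $\wedge$, $\forall$ and $\exists$. Its *width* is the largest number of free variables of any of its subformulas. A *QCSP instance* is a pair $(\phi,\mathbf B)$ of a qc-sentence and a finite structure over the same signature. Other structures may be infinite. We write $\phi\models\psi$ if every model of $\phi$ satisfies $\psi$. For qc-sentences this relation is decidable [8]. Surjective homomorphisms preserve qc-formulas.

**Counter machines.** A *machine* $M$ has two counters and a finite set of states, including an initial state $q_0$ and a halting state $q_h$. Each state other than $q_h$ carries one instruction of the following forms, where $r\in\{1,2\}$.

- $\mathrm{inc}(r,q')$: increment counter $r$ and go to $q'$.
- $\mathrm{test}(r,q',q'')$: if counter $r$ is zero, go to $q'$; otherwise decrement it and go to $q''$.

The run on input $m$ starts from $(q_0,m,0)$. The set of machines that halt on input $0$ is $\Sigma^0_1$-complete, and there is a machine whose set of halting inputs is $\Sigma^0_1$-complete [15].

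## 3. Witnesses and strategies

**Definition 3.1.** A *$k$-witness* for an instance $(\phi,\mathbf B)$ is a qc-sentence $\psi$ of width at most $k$, over the same signature, such that $\phi\models\psi$ and $\mathbf B\not\models\psi$.

By enumerating the candidates $\psi$, one sees that having a $k$-witness is a $\Sigma^0_1$ property.

**Proposition 3.2** (Chen [6]). *An instance that is not $k$-judge-consistent has a $k$-witness.*

*Proof.* Project an empty judgement, derived in width at most $k$, onto the empty set of variables. Lemma 3.5 of [6] gives a sentence $\psi$ of width at most $k$, false on $\mathbf B$, that can be conjoined to a subformula of $\phi$ while preserving logical equivalence. As $\psi$ has no free variables, it can be moved to the top level. So $\phi\models\psi$. ∎

**Example 3.3.** Over $\{0,1\}$, let $\mathsf{One}=\{1\}$ and $\mathsf{Zero}=\{0\}$, and let $\mathsf{Link}(z,y,z')$ mean $z\wedge y\to z'$. Consider the false sentence
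$$\forall y_1\dots y_n\,\exists z_0\dots z_n\Big(\mathsf{One}(z_0)\wedge\mathsf{Zero}(z_n)\wedge\bigwedge_{j\in[n]}\mathsf{Link}(z_{j-1},y_j,z_j)\Big).$$
Identifying all the $y_j$ and nesting the existential quantifiers gives a 3-witness.

On the other hand, if $n>k$, then any assignment to $k$ of the $y_j$ extends to a solution of the quantifier-free part. The projections of the set of solutions therefore form a $k$-constraint system, and the instance is $k$-judge-consistent [6, Theorem 5.3]. ∎

A witness may substitute for a universal variable any element whose existence $\phi$ guarantees. To account for this, we add a backward move to the existential pebble game of [13].

**Definition 3.4.** A *$k$-strategy* from $\mathbf A$ to $\mathbf B$ is a non-empty family $\mathcal H$ of sets $p\subseteq A\times B$, each of size at most $k$, such that the following hold for every $p\in\mathcal H$.

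- (hom) If $(a_1,b_1),\dots,(a_r,b_r)\in p$ and $(a_1,\dots,a_r)\in R^{\mathbf A}$, then $(b_1,\dots,b_r)\in R^{\mathbf B}$.
- (restriction) Every subset of $p$ is in $\mathcal H$.
- (forth) If $|p|<k$, then for each $a\in A$ there is $b\in B$ with $p\cup\{(a,b)\}\in\mathcal H$.
- (back) If $|p|<k$, then for each $b\in B$ there is $a\in A$ with $p\cup\{(a,b)\}\in\mathcal H$.

**Lemma 3.5.** *If there is a $k$-strategy from $\mathbf A$ to $\mathbf B$, then every qc-sentence of width at most $k$ that is true on $\mathbf A$ is true on $\mathbf B$.*

*Proof.* Let $\theta$ have width at most $k$ and free variables $v_1,\dots,v_r$. We show by induction that, whenever $\{(a_1,b_1),\dots,(a_r,b_r)\}\in\mathcal H$, $\mathbf A\models\theta(\bar a)$ implies $\mathbf B\models\theta(\bar b)$. Atoms are handled by (hom), and conjunctions by (restriction). A formula that starts with a non-vacuous quantifier has $r<k$, so (forth) handles $\exists$ and (back) handles $\forall$. ∎

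**Theorem 3.6.** *An instance $(\phi,\mathbf B)$ has no $k$-witness if and only if there is a $k$-strategy from some model of $\phi$ to $\mathbf B$.*

*Proof.* The backward direction follows from Lemma 3.5. For the forward direction we use the canonical model of [8]. Put $\phi$ in prenex form and Skolemize it. The elements of $\mathbf T$ are the ground terms over the Skolem functions and a countably infinite set of new constants. Its tuples are the ground instances of the Skolemized atoms. Clearly $\mathbf T\models\phi$. We need two further properties.

(a) *If a qc-sentence $\psi$ is true on $\mathbf T$, then $\phi\models\psi$.* Given a countable model of $\phi$, interpret the Skolem functions in it and map the new constants onto its universe. Evaluation of terms is then a surjective homomorphism from $\mathbf T$, so the model satisfies $\psi$. The Löwenheim–Skolem theorem gives the claim.

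(b) *If $\mathbf T\models\theta(\bar t,c)$, where $\theta$ is a qc-formula and $c$ is a new constant not occurring in $\bar t$, then $\mathbf T\models\forall v\,\theta(\bar t,v)$.* Given a term $t$, take a substitution that fixes the new constants in $\bar t$, sends $c$ to $t$, and maps the remaining new constants onto the set of all new constants. This is a surjective endomorphism of $\mathbf T$, so $\mathbf T\models\theta(\bar t,t)$.

Let $\mathcal H$ consist of the sets $\{(t_1,b_1),\dots,(t_r,b_r)\}$ of $r\le k$ distinct pairs such that $\mathbf T\models\theta(\bar t)$ implies $\mathbf B\models\theta(\bar b)$, for every qc-formula $\theta(v_1,\dots,v_r)$ of width at most $k$. If there is no $k$-witness, then $\emptyset\in\mathcal H$ by (a). Conditions (hom) and (restriction) are immediate. By (b), any unused new constant serves for (back).

Suppose that (forth) fails for such a set and a term $t$. Then for each $b\in B$ there is a formula $\theta_b(\bar v,v)$ of width at most $k$ that is true at $(\bar t,t)$ and false at $(\bar b,b)$. The formula $\exists v\bigwedge_b\theta_b$ has width at most $k$, is true at $\bar t$, and is false at $\bar b$. This is a contradiction. ∎

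Fix a $k$-strategy $\mathcal H$ from $\mathbf A$ to $\mathbf B$, and a set $X$ of at most $k$ elements of $A$. A condition on the values in $B$ of these elements is *forced* if it is satisfied by every $p\in\mathcal H$ that is a map with domain $X$.

**Lemma 3.7.** *An atom that holds in $\mathbf A$ on at most $k$ elements is forced. If some forced conditions together involve at most $k$ elements, then each condition that they imply on a subset of these elements is forced. No unsatisfiable condition is forced.*

*Proof.* The first claim is (hom). By (forth), a map in $\mathcal H$ extends within $\mathcal H$ to a map on any larger domain of size at most $k$. Together with (restriction), this gives the other two claims. ∎

## 4. The threshold of decidability

### 4.1. Two variables

**Theorem 4.1.** *For $k\in\{1,2\}$, it is decidable whether a QCSP instance has a $k$-witness.*

We reduce to Maslov's class $\overline{\mathrm K}$ [14]. It includes every equality-free relational sentence
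$$\forall x_1\dots\forall x_s\,Q_1y_1\dots Q_ty_t\ \eta,$$
with $\eta$ quantifier-free, in which each atom has at most one variable, or has exactly the variables $x_1,\dots,x_s$, or has an existential variable as its last-quantified variable. Satisfiability of finite conjunctions of such sentences is decidable [12]; see also [11].

*Proof.* We first axiomatize strategies. For $b,b'\in B$, let a new predicate $H_{bb'}(x,x')$ stand for $\{(x,b),(x',b')\}\in\mathcal H$, and write $H_b(x)$ for $H_{bb}(x,x)$. Let $\chi$ be the conjunction, over all choices of the parameters, of:

- $\forall x\forall x'\,\big(H_{bb'}(x,x')\to H_{b'b}(x',x)\wedge H_b(x)\big)$;
- $\forall x_1\forall x_2\,\big(H_{b_1b_2}(x_1,x_2)\to\neg R(x_{i_1},\dots,x_{i_r})\big)$, whenever $i_1,\dots,i_r\in\{1,2\}$ and $(b_{i_1},\dots,b_{i_r})\notin R^{\mathbf B}$;
- $\forall x\bigvee_bH_b(x)$ and $\exists x\,H_b(x)$;
- for $k=2$ only, $\forall x\forall x'\,\big(H_b(x)\to\bigvee_{b'}H_{bb'}(x,x')\big)$ and $\forall x\exists x'\,\big(H_b(x)\to H_{bb'}(x,x')\big)$.

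These conjuncts lie in $\overline{\mathrm K}$. By Theorem 3.6, there is no $k$-witness exactly when $\phi\wedge\chi$ is satisfiable.

Assume that $\phi$ is prenex. For each atom $\alpha$ of $\phi$, let $\bar u$ list its variables, in order of quantification, up to and including the last existential one. Let $\bar y$ list its other variables, which are universal. Obtain $\phi'$ by replacing each $\alpha$ with a new atom $P_\alpha(\bar u)$, read as *true* if $\bar u$ is empty. Let $\chi'$ be the conjunction of all sentences obtained from $P_\alpha(\bar u)\to\alpha$ by renaming each variable to $x_1$ or $x_2$ and prefixing $\forall x_1\forall x_2$.

Both $\phi'$ and the conjuncts of $\chi'$ lie in $\overline{\mathrm K}$. It remains to show that $\phi\wedge\chi$ and $\phi'\wedge\chi'\wedge\chi$ are equisatisfiable.

Given a model of the former, interpret $P_\alpha(\bar u)$ as $\forall\bar y\,\alpha$. Then $\chi'$ holds. Skolem functions for $\phi$ also work for $\phi'$, because the values of $\bar u$ do not depend on those of $\bar y$.

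Given a model of the latter, add to each original relation all tuples with at least three distinct entries. This does not affect $\chi$. Now every assignment satisfying $P_\alpha(\bar u)$ satisfies $\alpha$: by $\chi'$ if it uses at most two values on $\alpha$, and by the added tuples otherwise. So $\phi$ holds. ∎

### 4.2. Three variables

**Theorem 4.2.** *Let $k\ge3$. There are a $\forall^*\exists^*$ qc-sentence $\phi^*$ and a finite structure $\mathbf B^*$ such that both of the following problems are $\Sigma^0_1$-complete:*

1. *given $\mathbf B$, decide whether $(\phi^*,\mathbf B)$ has a $k$-witness;*
2. *given a $\forall^*\exists^*$ qc-sentence $\phi$, decide whether $(\phi,\mathbf B^*)$ has a $k$-witness.*

*Both remain hard under the promise that the instance either has a 3-witness or has no $k$-witness.*

The plan is to take $k$ copies of a machine, and to assert, falsely, that one cannot choose a halting configuration from every copy. With $k$ variables, one cannot hold such a choice while checking the assertion. If the machine halts, however, its run defines the required elements, and they need not be held.

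To keep the structure finite, counter values are replaced by boundedly many colours. Testing equality through freely chosen labels is an idea that also underlies the undecidability of universality for dag automata [1].

Fix a machine $M$ and a set $\Gamma$ of *colours* containing $0$. An *edge* is a pair $(\alpha,\beta)\in\Gamma\times(\Gamma\setminus\{0\})$, with *source* $\alpha$ and *target* $\beta$. A *configuration* is a triple $(q,\alpha_1,\alpha_2)$ of a state and two colours. It is *halting* if $q=q_h$. Let $C(\Gamma)$ be the set of all edges and configurations.

For $c=(q,\alpha_1,\alpha_2)$ and $x=(\alpha,\beta)$, the configuration $c\cdot x$ is obtained from $c$ in the following three cases, and is otherwise undefined.

- If $q$ carries $\mathrm{inc}(r,q')$ and $\alpha_r=\alpha$, change the state to $q'$ and $\alpha_r$ to $\beta$.
- If $q$ carries $\mathrm{test}(r,q',q'')$ and $\alpha_r=0$, change the state to $q'$.
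- If $q$ carries $\mathrm{test}(r,q',q'')$ and $\alpha_r=\beta$, change the state to $q''$ and $\alpha_r$ to $\alpha$.

The structure $\mathbf B(\Gamma)$ has universe $([k]\times C(\Gamma))\cup\{0,1\}$. We call $\{j\}\times C(\Gamma)$ *copy $j$*. The relations are $\mathsf{Zero}=\{0\}$, $\mathsf{One}=\{1\}$, and the following for each $j\in[k]$. In this list, all edges and configurations are those of copy $j$.

- $\mathsf{First}_j(x)$: $x$ is an edge with source $0$.
- $\mathsf{Next}_j(x,x')$: if $x$ is an edge, then $x'$ is an edge whose source is the target of $x$.
- $\mathsf{Start}_j(x,c)$: if $x$ is an edge with source $\alpha$, then $c$ is the configuration $(q_0,\alpha,0)$.
- $\mathsf{Step}_j(c,x,c')$: if $c$ is a configuration, $x$ is an edge and $c\cdot x$ is defined, then $c'=c\cdot x$.
- $\mathsf{Link}_j(z,y,z')$: if $z=1$ and $y$ is a halting configuration, then $z'=1$.

Put $\mathbf B_M=\mathbf B(\{0,\dots,2k\})$. For $m\ge0$, let $\phi_m=\lambda\wedge\bigwedge_{j\in[k]}\mu_j$, where
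$$
\begin{aligned}
\mu_j={}&\exists x_0\dots x_m\exists c\,\Big(\mathsf{First}_j(x_0)\wedge\bigwedge_{i<m}\mathsf{Next}_j(x_i,x_{i+1})\wedge\mathsf{Start}_j(x_m,c)\Big)\\
&\wedge\ \forall x\exists x'\,\mathsf{Next}_j(x,x')\ \wedge\ \forall c\forall x\exists c'\,\mathsf{Step}_j(c,x,c'),\\[4pt]
\lambda={}&\forall y_1\dots y_k\,\exists z_0\dots z_k\Big(\mathsf{One}(z_0)\wedge\mathsf{Zero}(z_k)\wedge\bigwedge_{j\in[k]}\mathsf{Link}_j(z_{j-1},y_j,z_j)\Big).
\end{aligned}
$$
The sentence $\phi_m$ has a $\forall^*\exists^*$ prenex form and does not depend on $M$. It is false on $\mathbf B_M$ whether or not $M$ halts.

**Lemma 4.3.** *If $M$ halts on input $m$, then $(\phi_m,\mathbf B_M)$ has a 3-witness.*

*Proof.* Suppose not. By Theorem 3.6 there is a 3-strategy from a model $\mathbf A$ of $\phi_m$ to $\mathbf B_M$. We apply Lemma 3.7 repeatedly.

Fix $j$, and choose $x_0,\dots,x_m$ and $c_0$ satisfying the first conjunct of $\mu_j$. Use the second conjunct to extend the $x_i$ to an infinite $\mathsf{Next}_j$-path. It is forced that each $x_i$ is an edge of copy $j$, that $x_0$ has source $0$, and that the target of $x_i$ is the source of $x_{i+1}$.

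Say that $c\in A$ *represents* $(q,n_1,n_2)$ if $c$ is forced to be a configuration of copy $j$ with state $q$ and, for each $r$, its $r$th counter is forced to equal the source of $x_{n_r}$. Then $c_0$ represents $(q_0,m,0)$.

Suppose that $c$ represents a non-halting $(q,n_1,n_2)$ whose instruction acts on counter $r$. Put $n=n_r$. Let $x=x_{n-1}$ if the machine now decrements, and $x=x_n$ otherwise. It is forced that $c\cdot x$ is defined by the case corresponding to the machine's move. For a decrement, this uses the three elements $c,x_n,x_{n-1}$.

Choose $c'$ with $\mathsf{Step}_j(c,x,c')$. Using the elements $c,x,c'$, each of the following is forced:

- $c'$ is a configuration of copy $j$ with the correct next state;
- $c'$ and $c$ agree on counter $3-r$;
- counter $r$ of $c'$ is the target of $x$ for an increment, and the source of $x$ otherwise.

Now use the elements $c,c',x_{n_{3-r}}$ and, for an increment, the elements $c',x_n,x_{n+1}$. We conclude that $c'$ represents the next configuration of the run.

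As $M$ halts, for each $j$ some $y_j\in A$ is forced to be a halting configuration of copy $j$. Apply $\lambda$ to $y_1,\dots,y_k$ to obtain $z_0,\dots,z_k$. These are successively forced to be $1$, whereas $z_k$ is forced to be $0$. This is a contradiction. ∎

**Lemma 4.4.** *If $M$ does not halt on input $m$, then $(\phi_m,\mathbf B_M)$ has no $k$-witness.*

*Proof.* There is a $k$-strategy from $\mathbf B(\mathbb N)$ to $\mathbf B_M$, consisting of the maps on at most $k$ elements that are induced by partial injections of colours fixing $0$. Indeed, the relations depend on colours only through equalities among them and with $0$. Also, $k$ elements use at most $2k$ non-zero colours, so the injections can be extended as (forth) and (back) require. By Lemma 3.5, applied twice, it now suffices to give a $k$-strategy from a model $\mathbf A$ of $\phi_m$ to $\mathbf B(\mathbb N)$.

*The model.* Let $C=C(\mathbb N)$. Let $C_0\subseteq C$ consist of the edges $(n,n+1)$ and the configurations on the run of $M$ on $m$. No element of $C_0$ is halting. Define operations on $C$ by $\mathrm{next}((\alpha,\beta))=(\beta,\beta+1)$ and $\mathrm{step}(c,x)=c\cdot x$, with the edge $(0,1)$ as the value wherever these expressions do not apply. Both operations preserve $C_0$.

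Let $S$ be the set of eventually constant sequences $t:\mathbb N\to C$ whose limit $t(\infty)$ lies in $C_0$. The universe of $\mathbf A$ consists of the *copies* $\{j\}\times S$, for $j\in[k]$, and the *markers* $(\bar t,l)\in S^k\times\{0,\dots,k\}$.

A *reading* is a tuple $\iota\in(\mathbb N\cup\{\infty\})^k$. It gives a map $h_\iota$ into $\mathbf B(\mathbb N)$ that sends $(j,t)$ to $(j,t(\iota_j))$ and sends markers to $0$. A tuple belongs to $\mathsf{First}_j$, $\mathsf{Next}_j$, $\mathsf{Start}_j$ or $\mathsf{Step}_j$ in $\mathbf A$ if its image under every $h_\iota$ does. The relation $\mathsf{One}$ holds of the markers $(\bar t,0)$, and $\mathsf{Zero}$ of the markers $(\bar t,k)$. Finally, $\mathsf{Link}_j$ consists of the triples
$$\big((\bar t,j-1),\ y,\ (\bar t,j)\big)$$
in which $y=(j,t_j)$ or $y$ lies outside copy $j$.

The markers make $\lambda$ true. Constant sequences satisfy the first conjunct of $\mu_j$. For its other conjuncts, apply next and step pointwise if all arguments lie in copy $j$, and choose any element otherwise. So $\mathbf A\models\phi_m$.

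*The strategy.* Let $\mathcal H$ consist of the partial maps $p$ of size at most $k$ for which one can choose a reading $\iota$, and an index $b(\bar t)\in[k]$ for each $\bar t$ occurring in a marker of $\operatorname{dom}p$, such that:

1. $p$ agrees with $h_\iota$ on the copies, and $\iota_j=\infty$ whenever $\operatorname{dom}p$ misses copy $j$;
2. for $b=b(\bar t)$, the element $t_b(\iota_b)$ is not a halting configuration;
3. $p(\bar t,l)$ is $1$ if $l<b(\bar t)$, and is $0$ otherwise.

We check (hom). For $\mathsf{First}_j$, $\mathsf{Next}_j$, $\mathsf{Start}_j$ and $\mathsf{Step}_j$, it follows from (1), as these relations do not distinguish the element $0$ from the element $1$. For $\mathsf{One}$ and $\mathsf{Zero}$, it follows from (3). A triple of $\mathsf{Link}_j$ could be violated only if $j=b(\bar t)$. In that case, by (2), its middle entry is not mapped to a halting configuration of copy $j$.

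For (restriction), reset $\iota_j$ to $\infty$ whenever copy $j$ is no longer met. This preserves (2), because limits lie in $C_0$.

For (forth), conditions (1) and (3) dictate the answer, except for a marker with a new tuple $\bar t$. Since $|p|<k$, some copy $b$ is missed, and we put $b(\bar t)=b$. Then $\iota_b=\infty$, so (2) holds.

For (back), the elements $1$ and $0$ are obtained by applying (forth) to markers $(\bar t,0)$ and $(\bar t,k)$. Consider an element $(j,e)$. If $\iota_j=\infty$, replace $\iota_j$ by a number at which each of the finitely many sequences occurring in $\operatorname{dom}p$, including those inside markers, has reached its limit. This changes none of the values in (1)–(3). Now choose $t\in S$ with $t(\iota_j)=e$, and add the pair $((j,t),(j,e))$. ∎

*Proof* (Theorem 4.2). Let $\phi^*$ be a $\forall^*\exists^*$ prenex form of $\phi_0$. Let $\mathbf B^*=\mathbf B_M$ for a machine $M$ whose set of halting inputs is $\Sigma^0_1$-complete. Lemmas 4.3 and 4.4 give both reductions. ∎

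### 4.3. Consequences for proof systems

**Corollary 4.5.** *Let $k\ge3$, and let $\mathcal R$ be a decidable set of instances, each of which has a $k$-witness. Then $\mathcal R$ omits an instance that has a 3-witness.*

*Proof.* Otherwise, membership in $\mathcal R$ would solve the promise problems of Theorem 4.2. ∎

In particular, $\mathcal R$ may be the set of instances refutable in width $k$ in any proof system for which this set is decidable and Proposition 3.2 holds.

**Corollary 4.6.** *Let $k\ge3$. On instances having a $k$-witness, the length of a shortest one is not bounded by any computable function of the size of the instance.*

*Proof.* Since entailment is decidable, such a bound would allow an exhaustive search. ∎

## 5. The propositional case

Let $\mathbf D$ have universe $\mathbb F_2=\{0,1\}$ and the relations $\mathsf{Zero}$, $\mathsf{One}$, $\le$, together with
$$
\begin{aligned}
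\mathsf{Gate}(z,z',u_1,\dots,u_5)&\iff\big(u_1+\dots+u_5=0\ \to\ z\le z'\big),\\
\mathsf{Out}(f,u_1,\dots,u_5)&\iff\big(f=1\ \to\ u_1+\dots+u_5=0\big).
\end{aligned}
$$

**Theorem 5.1.** *Let $k\ge7$. Deciding whether $(\phi,\mathbf D)$ has a $k$-witness, given an $\exists^*\forall^*\exists^*$ qc-sentence $\phi$, is $\Sigma^0_1$-complete. The problem remains hard under the promise that the instance either has a 7-witness or has no $k$-witness.*

The construction of Section 4.2 is of no use here, since two variables with distinct values can spell out any tuple over $\mathbf D$. Instead, we represent numbers by long vectors of unspecified bits. Each fact about them is accompanied by *tags*, which are linear in these bits and in existentially quantified *keys*, in the manner of a message authentication code [16]. The sentence turns tags for the premises of a rule into tags for its conclusion. The main work is to show that tags cannot be forged with $k$ variables, even by feeding the auxiliary variables of the sentence back into it. Appendix A gives the proof.

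## Appendix A. Proof of Theorem 5.1

Given a machine $M$, we construct a sentence $\phi$ such that $(\phi,\mathbf D)$ has a 7-witness if $M$ halts on input $0$, and has no $k$-witness otherwise. Put
$$N=k\,4^{k+1},\qquad K=2k+8(4N+1),\qquad L=K+52.$$
An *index* is an element of $[L]$.

**Rules.** We describe $M$ by universally quantified rules over binary symbols $E$, $Z$, $S$, and $P_q$ for each state $q$:
$$
\begin{array}{rcll}
\top&\to&\exists y\,\big(E(y,y)\wedge Z(y,y)\wedge P_{q_0}(y,y)\big)\\
E(x,x)&\to&\exists y\,\big(E(y,y)\wedge S(x,y)\big)\\
P_q(x,y)\wedge S(x,x')&\to&P_{q'}(x',y)&\text{if $q$ carries }\mathrm{inc}(1,q')\\
P_q(x,y)\wedge Z(x,x)&\to&P_{q'}(x,y)&\text{if $q$ carries }\mathrm{test}(1,q',q'')\\
P_q(x,y)\wedge S(x',x)&\to&P_{q''}(x',y)&\text{if $q$ carries }\mathrm{test}(1,q',q'')\\
P_{q_h}(x,y)&\to&\bot.
\end{array}
$$
There are symmetric rules for the second counter. To each body we add the atom $E(x,x)$ for each of its variables $x$.

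If $M$ halts on input $0$, the rules have no model: the first two rules provide an infinite $S$-path, along which the others reproduce the run. If $M$ does not halt, they have a model $\mathbf N$ with universe $\mathbb N$. In it, $E$ is equality, $Z=\{(0,0)\}$, $S$ is the successor relation, and the $P_q$ list the configurations of the run.

**The sentence.** For each symbol $R$ and each ordered pair of distinct indices $i,j$, take two variables $s^R_{ij}$ and $t^R_{ij}$, called *keys*. The sentence $\phi$ quantifies all keys existentially, and then asserts a formula $\theta_\rho$ for each rule $\rho$.

Let $X$ be the set of variables in the body of $\rho$, so that $|X|\le3$. Let $Y$ be the set of existential variables of its head. The formula $\theta_\rho$ begins by universally quantifying variables $x_i$, for $x\in X$ and $i\in[L]$, and variables $w^\alpha_{ij}$, for body atoms $\alpha$ and $i\ne j$. Each body atom $\alpha=R(x,y)$ and each pair $i\ne j$ give a *test*, which is the tuple
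$$(x_i,\ y_j,\ w^\alpha_{ij},\ s^R_{ij},\ t^R_{ij}).$$
List the tests of $\rho$ as $\tau_1,\dots,\tau_n$, and put
$$\mathrm{Wire}(u,v)=\exists z_0\dots z_n\Big(u\le z_0\ \wedge\bigwedge_{l\in[n]}\mathsf{Gate}(z_{l-1},z_l,\tau_l)\ \wedge\ z_n\le v\Big).$$

Next, $\theta_\rho$ existentially quantifies variables $o$ and $f$, variables $\hat x_i$ for $x\in X\cup Y$ and $i\in[L]$, and variables $\hat w^\alpha_{ij}$ for head atoms $\alpha$ and $i\ne j$. It asserts:

- $\mathsf{One}(o)$ and $\mathrm{Wire}(o,f)$;
- $\mathrm{Wire}(x_i,\hat x_i)$ and $\mathrm{Wire}(\hat x_i,x_i)$, for all $x\in X$ and $i\in[L]$;
- $\mathsf{Out}(f,\hat x_i,\hat y_j,\hat w^\alpha_{ij},s^R_{ij},t^R_{ij})$, for each head atom $\alpha=R(x,y)$ and all $i\ne j$;
- $\mathsf{Zero}(f)$, if the head is $\bot$.

The sentence $\phi$ has an $\exists^*\forall^*\exists^*$ prenex form.

**Lemma A.1.** *If $M$ halts on input $0$, then $(\phi,\mathbf D)$ has a 7-witness.*

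*Proof.* Suppose not. Take a 7-strategy from a model $\mathbf A$ of $\phi$ to $\mathbf D$, and fix values in $A$ for the keys that satisfy all the $\theta_\rho$. For $a,b\in A^L$, declare that $R(a,b)$ holds if, for all $i\ne j$, there is $w\in A$ such that
$$a_i+b_j+w+s^R_{ij}+t^R_{ij}=0$$
is forced. We show that this defines a model of the rules, which is a contradiction.

Suppose that the body of $\rho$ holds. Substitute the corresponding tuples and elements $w$ for the universal variables of $\theta_\rho$, and choose its existential variables in $\mathbf A$. Every test is forced to have sum $0$. A $\mathsf{Gate}$ atom involves at most seven elements, so by Lemma 3.7 each inequality $z_{l-1}\le z_l$ is forced. Hence each $\mathrm{Wire}(u,v)$ forces $u\le v$.

It follows that $f=1$ and all the equalities $\hat x_i=x_i$ are forced. In particular, the head is not $\bot$. The equation in each $\mathsf{Out}$ atom is forced, and it remains forced after replacing $\hat x_i$ by $x_i$ for $x\in X$; this step involves at most seven elements. So the head holds, with $(\hat y_i)_{i\in[L]}$ as the value of $y\in Y$. ∎

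*From now on, $M$ does not halt on input $0$.* We construct a model $\mathbf A$ of $\phi$ and a $k$-strategy from $\mathbf A$ to $\mathbf D$.

**The model.** The universe $A$ is a subset of an $\mathbb F_2$-vector space $V$. The basis of $V$ consists of a vector $1$, the keys, *name vectors* $\langle a,i\rangle$ for $a\in\mathbb N$ and $i\in[L]$, and *chain vectors*, introduced below. A vector *contains* the basis vectors that occur in its expansion. The set $A$ consists of $0$, all basis vectors, and the *tags*
$$\langle a,i\rangle+\langle b,j\rangle+s^R_{ij}+t^R_{ij}\qquad\big((a,b)\in R^{\mathbf N},\ i\ne j\big).$$

The name vector $\langle a,i\rangle$ *mentions* the index $i$. The keys $s^R_{ij}$ and $t^R_{ij}$ mention $i$ and $j$. Other basis vectors mention nothing, and an arbitrary vector mentions what the basis vectors contained in it mention. Thus each element of $A$ mentions at most two indices.

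An *application* is a rule $\rho$ together with an assignment of elements of $A$ to the universal variables of $\theta_\rho$. We use the same notation for these variables and their values, and interpret each key as itself. Each test then has a *sum* in $V$. This sum mentions at most eight indices and contains at most three chain vectors.

An application is *far* if its test sums together mention more than $K$ indices, and *near* otherwise. A far application $G$ has $n\ge2$ tests. It receives its own chain vectors $z^G_1,\dots,z^G_{n-1}$, and we put $z^G_0=1$ and $z^G_n=0$. Formally, we start without chain vectors and add them in $\omega$ stages, each stage treating the new far applications over the elements present so far.

A *valuation* is a linear map $h:V\to\mathbb F_2$ with $h(1)=1$. A tuple over $A$ is *valid* for a relation of $\mathbf D$ if every valuation maps it into that relation. Each relation of $\mathbf A$ consists of its valid tuples, except that $\mathsf{Gate}^{\mathbf A}$ also contains the tuples $(z^G_{l-1},z^G_l,\tau_l)$, for each far application $G$ and each test $\tau_l$ of $G$.

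The next lemma shows that a near application can be corrected to a true instance of its rule.

**Lemma A.2.** *For each near application there is an assignment $g:X\to\mathbb N$ that satisfies the body of the rule in $\mathbf N$, and such that, for all $x\in X$ and $i\in[L]$, some test has sum $x_i+\langle g(x),i\rangle$.*

*Proof.* At least 52 indices are mentioned by no test sum. Form a graph on them, joining distinct $i$ and $j$ if $x_i$ mentions $j$ for some $x\in X$. Each $i$ contributes at most six edges, so the average degree is at most 12. By Turán's theorem there is an independent set $J$ of size $52/13=4$.

Consider a body atom $R(x,y)$, distinct $i,j\in J$, and the test sum
$$e=x_i+y_j+w+s^R_{ij}+t^R_{ij}.$$
The vector $x_i$ does not mention $j$, the vector $y_j$ does not mention $i$, and $e$ mentions neither. So none of these three contains either of the two keys, and $w$ must contain both. Therefore $w$ is the tag for $R,i,j$ of some $(a,b)\in R^{\mathbf N}$, and
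$$e=\big(x_i+\langle a,i\rangle\big)+\big(y_j+\langle b,j\rangle\big).$$
Neither $e$ nor the second summand mentions $i$, so the first summand does not. A tag that contains $\langle a,i\rangle$ also contains keys mentioning $i$. Hence $x_i=\langle a,i\rangle$, and symmetrically $y_j=\langle b,j\rangle$.

Apply this to the atom $E(x,x)$. As $E^{\mathbf N}$ is equality, there is a number $g(x)$ with $x_i=\langle g(x),i\rangle$ for all $i\in J$. Applying it to the other atoms shows that $g$ satisfies the body.

Now let $x\in X$ and $i\in[L]$ be arbitrary. Choose $j\in J\setminus\{i\}$ not mentioned by $x_i$, and let $e$ be the sum of the test for $E(x,x)$ at $i,j$. None of $x_i$, $x_j$ and $e$ contains the keys of this test. So its third entry is again a tag, of some $(a,a)\in E^{\mathbf N}$, and
$$e=x_i+\langle a,i\rangle+\langle a,j\rangle+\langle g(x),j\rangle.$$
Since neither $e$ nor $x_i$ mentions $j$, we have $a=g(x)$. ∎

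**Lemma A.3.** $\mathbf A\models\phi$.

*Proof.* Given an application, we choose the existential variables of $\theta_\rho$. We always put $o=1$.

For a far application $G$, set $f$ and all hatted variables to $0$, and use $z^G_0,\dots,z^G_n$ in every wire. The $\mathsf{Gate}$ atoms hold by construction, and all other atoms are valid.

For a near application, take $g$ from Lemma A.2. Since $\mathbf N$ satisfies the rule, the head is not $\bot$, and $g$ extends to $Y$ so as to satisfy it. Put $f=1$ and $\hat x_i=\langle g(x),i\rangle$, and let each $\hat w^\alpha_{ij}$ be the corresponding tag. Then the $\mathsf{Out}$ atoms are valid. In $\mathrm{Wire}(o,f)$, set every $z_l$ to $1$.

For each other wire, with ends $u$ and $v$, Lemma A.2 gives a test $\tau_l$ with sum $u+v$. Set $z_0,\dots,z_{l-1}$ to $u$ and $z_l,\dots,z_n$ to $v$. The atom $\mathsf{Gate}(u,v,\tau_l)$ is valid, since a valuation vanishing on $u+v$ gives $u$ and $v$ the same value. The remaining atoms of the wire are trivially valid. ∎

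**The strategy.** For each far application in play, the strategy commits to falsifying one test. That test may contain chain vectors of further applications. We must prevent the resulting commitments from accumulating.

Let $W$ be the span of $1$ and the chain vectors. A *plan* is a finite set $\mathcal G$ of far applications, with a chosen test $\tau_{l(G)}$ for each $G\in\mathcal G$, such that the sums $e_G$ of the chosen tests are linearly independent modulo $W$.

A linear map $\gamma:W\to\mathbb F_2$ with $\gamma(1)=1$ *follows* the plan if, for each $G\in\mathcal G$, it has $\gamma(z^G_l)=1$ exactly when $l<l(G)$. Such maps exist, since distinct applications have distinct chain vectors. The plan *supports* a map $p:U\to\{0,1\}$, where $U\subseteq A$, if:

1. each chain vector in $U$ belongs to a member of $\mathcal G$;
2. each $\gamma$ following the plan extends to a valuation $h$ that agrees with $p$ on $U$ and has $h(e_G)=1$ for all $G\in\mathcal G$.

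Let $\mathcal H$ be the family of maps of size at most $k$ that are supported by some plan.

**Lemma A.4.** *Each $p\in\mathcal H$ is supported by a plan with at most $N$ members.*

*Proof.* Let $\mathcal G$ support $p:U\to\{0,1\}$. For $\mathcal F\subseteq\mathcal G$, let $\Delta(\mathcal F)$ be the set of pairs $(U',\mathcal F')$, with $U'\subseteq U$ and $\mathcal F'\subseteq\mathcal F$, such that
$$\sum_{u\in U'}u+\sum_{G\in\mathcal F'}e_G\in W.$$
This is a vector space under symmetric difference. As the $e_G$ are independent modulo $W$, the set $U'$ determines $\mathcal F'$. Hence $\dim\Delta(\mathcal F)\le k$.

By linear algebra, $\gamma$ extends to a valuation that agrees with $p$ and is $1$ on $e_G$ for all $G\in\mathcal F$ exactly when
$$\gamma\Big(\sum_{u\in U'}u+\sum_{G\in\mathcal F'}e_G\Big)=\sum_{u\in U'}p(u)+|\mathcal F'|\pmod 2\tag{$*$}$$
for all $(U',\mathcal F')\in\Delta(\mathcal F)$.

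Let $\mathcal G_0$ consist of the applications with a chain vector in $U$. Obtain $\mathcal G_{r+1}$ from $\mathcal G_r$ by adding each member of $\mathcal G$ that has a chain vector contained in some $e_G$ with $G\in\mathcal G_r$. Then $|\mathcal G_r|\le k4^r$. The spaces $\Delta(\mathcal G_r)$ increase with $r$, so $\Delta(\mathcal G_r)=\Delta(\mathcal G_{r+1})$ for some $r\le k$.

We claim that $\mathcal G_{r+1}$, with the same chosen tests, supports $p$. Condition (1) is clear. Let $\gamma$ follow $\mathcal G_{r+1}$. Change it on the chain vectors of members of $\mathcal G\setminus\mathcal G_{r+1}$ to obtain a map $\gamma'$ that follows $\mathcal G$. Then $\gamma'$ satisfies $(*)$ on $\Delta(\mathcal G)$.

The changed vectors are contained in no element of $U$ and in no $e_G$ with $G\in\mathcal G_r$. So $\gamma$ satisfies $(*)$ on $\Delta(\mathcal G_r)$. This space equals $\Delta(\mathcal G_{r+1})$, which gives condition (2). ∎

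**Lemma A.5.** *$\mathcal H$ is a $k$-strategy from $\mathbf A$ to $\mathbf D$.*

*Proof.* The empty plan supports the empty map, and (restriction) is clear.

For (hom), let $\mathcal G$ support $p$, and take a valuation $h$ as in condition (2). It maps valid tuples correctly. Suppose that all entries of a tuple $(z^G_{l-1},z^G_l,\tau_l)$ lie in $\operatorname{dom}p$. One of the first two is a chain vector, so $G\in\mathcal G$. If $l\ne l(G)$, these two entries have the same value. If $l=l(G)$, the test has sum $1$ under $h$. In both cases $\mathsf{Gate}$ holds.

For (forth), let $p$ have domain $U$ with $|U|<k$, and let $u\in A$. By Lemma A.4, take a supporting plan $\mathcal G$ with at most $N$ members. At most $3N+1$ applications outside $\mathcal G$ have a chain vector contained in $u$ or in some $e_G$ with $G\in\mathcal G$. We add these to the plan one at a time.

At each step, the elements of $U\cup\{u\}$ and the sums already chosen mention at most $2k+8(4N+1)=K$ indices. The application being added is far. So one of its test sums contains a key or name vector that is contained in none of these vectors. Choose this test, and call that basis vector its *pivot*. The chosen sums remain independent modulo $W$. The enlarged plan still supports $p$, since the new equation can be met by adjusting the value of $h$ at the pivot.

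Let $\mathcal G^+$ be the resulting plan. Suppose first that $u$ is outside the span of $W$, $U$ and the $e_G$ with $G\in\mathcal G^+$. Then each valuation in condition (2) can be altered to vanish at $u$, without changing it on this span. So $\mathcal G^+$ supports $p\cup\{(u,0)\}$.

Otherwise, write
$$u=w+\sum_{v\in U'}v+\sum_{G\in\mathcal F}e_G,\qquad w\in W,\quad U'\subseteq U,\quad\mathcal F\subseteq\mathcal G^+.$$
We have $\mathcal F\subseteq\mathcal G$; otherwise, the pivot of the last-added member of $\mathcal F$ would occur exactly once in this equation. Hence each chain vector contained in $w$ is contained in $u$, in an element of $U$, or in some $e_G$ with $G\in\mathcal G$. It therefore belongs to a member of $\mathcal G^+$.

Thus $\gamma(w)$ is the same for all $\gamma$ following $\mathcal G^+$. Consequently, all the valuations in condition (2) give $u$ the same value $b$, and $\mathcal G^+$ supports $p\cup\{(u,b)\}$.

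For (back), given $b\in\{0,1\}$, apply (forth) to the vector $b\in A$. Every valuation maps this vector to $b$. ∎

By Lemmas A.3 and A.5 and Theorem 3.6, the instance $(\phi,\mathbf D)$ has no $k$-witness when $M$ does not halt on input $0$. Together with Lemma A.1, this proves Theorem 5.1.

## References

1. S. Anantharaman, P. Narendran, and M. Rusinowitch. Closure properties and decision problems of dag automata. *Information Processing Letters*, 94(5), 2005.
2. A. Atserias, P. Kolaitis, and M. Vardi. Constraint propagation as a proof system. In *CP*, 2004.
3. P. Barceló, M. Romero, and T. Zeume. A more general theory of static approximations for conjunctive queries. In *ICDT*, 2018. Full version: arXiv:1904.00934.
4. S. Bova and H. Chen. The complexity of width minimization for existential positive queries. In *ICDT*, 2014.
5. S. Bova and F. Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra–Merlin theorem for quantified conjunctive queries. In *LICS*, 2017.
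6. H. Chen. Beyond Q-resolution and prenex form: a proof system for quantified constraint satisfaction. *Logical Methods in Computer Science*, 10(4:14), 2014.
7. H. Chen and V. Dalmau. From pebble games to tractability: an ambidextrous consistency algorithm for quantified constraint satisfaction. In *CSL*, 2005.
8. H. Chen, F. Madelaine, and B. Martin. Quantified constraints and containment problems. *Logical Methods in Computer Science*, 11(3), 2015.
9. H. Chen, F. Mogavero, and S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.
10. V. Dalmau, P. Kolaitis, and M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In *CP*, 2002.
11. O. Fiuk, E. Kieroński, and V. Michielini. On the complexity of Maslov's class $\overline{\mathrm K}$. In *LICS*, 2024. Full version: arXiv:2407.13339.
12. U. Hustadt and R. A. Schmidt. Maslov's class K revisited. In *CADE*, 1999.
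13. P. Kolaitis and M. Vardi. A game-theoretic approach to constraint satisfaction. In *AAAI*, 2000.
14. S. Yu. Maslov. The inverse method for establishing deducibility for logical calculi. *Trudy Mat. Inst. Steklov.*, 98, 1968.
15. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3), 1981.
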